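\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\matL}{\mathcal{L}}

\begin{document}
\title{Short Proofs for the Verification and Enforcement\\ of Opacity under Delayed Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Baldi, Yu and Yin verify $K$-delayed opacity with a delay observer, and enforce it with a maximal sensor activation policy extracted from a pruned container automaton.
We give short proofs of both results in their original setting: finite nondeterministic automata with a live language, dynamic observation, and any delay $K\ge0$.
Two misprints in their algorithms are corrected, since the results fail as printed.
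Verification follows from one identity for the states of the observer.
Enforcement follows from the option of switching off every sensor, which settles in one step whether a sensing decision can be continued.
The same argument shows that a maximal policy, when one exists, can be computed without the container or its pruning loop.
\end{abstract}

\section{Introduction}

A discrete event system (DES) is opaque when an eavesdropper can never be certain that it is in a secret state \cite{saboori}; see \cite{overview} for a recent survey.
One way to obtain opacity is to switch sensors on and off as the system runs.
Cassez, Dubreil and Marchand \cite{cassez} synthesized such dynamic masks, and the most permissive observers of \cite{dallal,yin} represent all sensor activation policies with a given property.
Wang, Baldi, Yu and Yin \cite{wang} combined this mechanism with an observation delay of up to $K$ steps, building on their delay observer for fault diagnosis \cite{wangfault}.

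The results of \cite{wang} concern two problems.
i)~Analysis: a policy achieves $K$-delayed opacity exactly when all values stored in its delay observer are positive \cite[Thm.~1]{wang}.
ii)~Synthesis: greedy choices in a container automaton give a maximal such policy \cite[Thm.~2]{wang}.
The only proofs we know are the original ones.
The first follows the stored values through the algorithm, separately for each implication.
The second introduces a containment relation between automata and a lemma embedding whole observers in the container.
Because the container is pruned iteratively, such an embedding must account for the successors of a state, their successors, and so on.

This work reproves both theorems under the same assumptions, after correcting two misprints (Remarks~\ref{R1} and~\ref{R2}).
For analysis, we write each observer state in closed form, which gives both implications at once.
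For synthesis, we replace the containment relation and its lemma with a one-step argument: if an enforcing policy can continue after an observation, then turning all sensors off is also a safe continuation.
A state with no active sensor has no successors to account for.
As a by-product, the pruning loop reduces to a reachability test in the system model.
No result of \cite{wang} is used.

The definitions and algorithms below are those of \cite{wang}.
So are two ingredients of the proofs: looking back to the last moment at which the secret was hidden, and comparing two policies at their first disagreement.
That hiding every event is the trivial way to seek opacity is folklore; our point is to use this option in the middle of a run.
The word ``exposed'' is borrowed from the study of timed stochastic systems in \cite{lefebvre}.

Section~II fixes the notation.
Section~III treats verification, Section~IV treats synthesis, and Section~V gives concluding remarks.

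\section{Preliminaries}

Let $G=(X,E,\alpha,X_0)$ be a finite automaton with initial states $X_0\neq\emptyset$ and transition function $\alpha:X\times E\to2^X$, extended to strings and to sets of states.
Write $\alpha(s)=\alpha(X_0,s)$ and $\matL(G)=\{s\in E^*\mid\alpha(s)\ne\emptyset\}$.
As in \cite{wang}, $\matL(G)$ is \emph{live}: each of its strings has a one-event extension in $\matL(G)$.
We fix the secret states $X_S\subseteq X$, the observable events $E_o\subseteq E$, and an integer delay $K\ge0$.
The empty string is $\epsilon$, and $a^+=\max\{a,0\}$.

A \emph{sensor activation policy} $\Omega=(R,\Theta)$ consists of a complete deterministic automaton $R=(Q,E,\omega,q_0)$ and a map $\Theta:Q\to2^{E_o}$, with $\omega(q,e)=q$ whenever $e\notin\Theta(q)$.
Its \emph{decision} after $s$, that is, the set of events it then monitors, is $\theta_\Omega(s)=\Theta(\omega(q_0,s))$.
The projection $P_\Omega$ is given by $P_\Omega(\epsilon)=\epsilon$ and
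\[
P_\Omega(se)=\begin{cases}P_\Omega(s)e,& e\in\theta_\Omega(s),\\ P_\Omega(s),&\text{otherwise.}\end{cases}
\]
We drop the subscript when $\Omega$ is clear, and call the elements of $P(E^*)$ \emph{observations}.
Unmonitored events do not move $R$, so $\theta(s)=\theta(P(s))$.
Hence, for an observation $w$ and $e\in\theta(w)$,
\begin{equation}\label{fibre}
\begin{aligned}
P^{-1}(\epsilon)&=(E\setminus\theta(\epsilon))^*,\\
P^{-1}(we)&=P^{-1}(w)\,e\,(E\setminus\theta(we))^*.
\end{aligned}
\end{equation}
The \emph{estimate} after $w$ is $\hat X(w)=\bigcup_{P(s)=w}\alpha(s)$.
For $\iota\subseteq X$ and $\theta\subseteq E_o$, let $\phi(\iota,\theta)$ be the set of states reachable from $\iota$ by strings in $(E\setminus\theta)^*$.

\begin{example}\label{E1}
Our running example has $X=\{0,1,2,3\}$, $X_0=\{0\}$, $X_S=\{1,2,3\}$, $E=E_o=\{a,b,c\}$, and transitions
\[
0\xrightarrow{a}1\xrightarrow{b}2\xrightarrow{a}0,\qquad 0\xrightarrow{c}3\xrightarrow{c}3 .
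\]
Let $\Omega$ always monitor $a$ and nothing else.
Then $\hat X(a^n)$ is $\{0,3\}$ for even $n$ and $\{1,2\}$ for odd $n$. \hfill$\Box$
\end{example}

\section{Opacity under Delayed Observations}

\subsection{$K$-delayed Opacity and Exposure}

\begin{definition}[\cite{wang}]\label{KO}
The language $\matL(G)$ is \emph{$K$-delayed opaque} w.r.t.\ $X_S$ and $P_\Omega$ if, for every $s\in\matL(G)$ with $|s|\ge K$ and $\alpha(s)\subseteq X_S$, there are a prefix $p$ of $s$ with $|p|\ge|s|-K$ and a string $s'\in\matL(G)$ such that
\[
P_\Omega(s')=P_\Omega(p),\qquad \alpha(s')\not\subseteq X_S .
\]
We then say that $\Omega$ is \emph{enforcing}.
\end{definition}

In \cite{wang}, the set of these observations $P_\Omega(p)$ is written $P_\Omega(\zeta^K_\Omega(s))$.

Call $s$ \emph{exposed} if $\hat X(P(s))\subseteq X_S$; this implies $\alpha(s)\subseteq X_S$.
Let $r(s)$ be the number of consecutive exposed prefixes of $s$, counted backward from $s$ itself, and set
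\[
d(s)=\begin{cases}\infty,& r(s)=0,\\ (K+1-r(s))^+,& r(s)>0.\end{cases}
\]
A string $s\in\matL(G)$ violates Definition~\ref{KO} precisely when it has at least $K+1$ prefixes and the longest $K+1$ of them are exposed.
Thus
\begin{equation}\label{reform}
\Omega\text{ is enforcing}\iff d(s)\ne0\ \text{ for all }s\in\matL(G).
\end{equation}

\subsection{The Delay Observer}

Algorithm~1 of \cite{wang} is a subset construction on pairs $(x,u)$, where $x\in X$ and $u$ is a \emph{delay value}.
A monitored event sets $u$ to $\infty$ if the new estimate is not contained in $X_S$.
Otherwise it turns $\infty$ into $K$ and a finite $u$ into $u-1$.
Initial states are treated as if entered by a monitored event from the value $\infty$.
An unmonitored event decreases $u$ by one if $0<u<\infty$, and leaves it unchanged otherwise.
A set of pairs is \emph{safe} if all its values are positive; this is the condition $\psi=O$ of \cite{wang}.

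Replacing negative values by $0$ after each step affects neither the positive values nor safety.
We do so, which keeps the observer finite.
The rules then fit in one operator.
For a set $J$ of pairs, let $\pi(J)$ be its set of first components.
If $\phi(\pi(J),\theta)\not\subseteq X_S$, put
\begin{equation}\label{G1}
\Gamma(J,\theta)=\phi(\pi(J),\theta)\times\{\infty\}.
\end{equation}
Otherwise, with $\infty-1=\infty$, put
\begin{multline}\label{G2}
\Gamma(J,\theta)=\big\{\big(x',(\min\{K,u-1\}-|t|)^+\big)\ \big|\\
(x,u)\in J,\ t\in(E\setminus\theta)^*,\ x'\in\alpha(x,t)\big\}.
\end{multline}
Also let $I\cdot e=\{(x',u)\mid(x,u)\in I,\ x'\in\alpha(x,e)\}$.

\smallskip\noindent\textbf{Algorithm 1} (delay observer).
For observations $w$ and events $e\in\theta(w)$, define
\begin{equation}\label{rec}
J_\epsilon=X_0\times\{\infty\},\quad I_w=\Gamma(J_w,\theta(w)),\quad J_{we}=I_w\cdot e .
\end{equation}
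The observer $\mathcal O^K_\Omega(G)$ has the states $(I_w,\omega(q_0,w))$, and $e$ leads from the state of $w$ to the state of $we$.
A state is safe if its first component is.

\begin{remark}[First misprint]\label{R1}
Line~2 of \cite[Alg.~1]{wang} tests $\phi(X_0,E_o)\subseteq X_S$.
We use $\phi(X_0,\Theta(q_0))\subseteq X_S$, in agreement with line~4 of \cite[Alg.~2]{wang}.
The correction is necessary.
Take $0\xrightarrow{a}1\xrightarrow{a}1$ with $X_0=X_S=\{0\}$ and $E_o=\{a\}$, and monitor nothing.
No string is exposed, yet the printed test starts a countdown that reaches $0$ along $a^K$.
\end{remark}

\subsection{Verification}

\begin{theorem}\label{T1}
Let $\matL(G)$ be live, let $\Omega$ be any policy, and let $\mathcal O^K_\Omega(G)$ be built by Algorithm~1, corrected as in Remark~\ref{R1}.
Then $\matL(G)$ is $K$-delayed opaque w.r.t.\ $X_S$ and $P_\Omega$ if and only if every state of $\mathcal O^K_\Omega(G)$ is safe.
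\end{theorem}

\begin{IEEEproof}
By \eqref{reform}, it suffices to show that
\begin{equation}\label{id}
I_w=\{(x,d(s))\mid P(s)=w,\ x\in\alpha(s)\}
\end{equation}
for every observation $w$.
Assume \eqref{id} for $w$ and let $e\in\theta(w)$.
Then
\begin{equation}\label{idJ}
J_{we}=\{(x,d(s))\mid P(s)=w,\ x\in\alpha(se)\}.
\end{equation}
By \eqref{fibre}, the strings observed as $we$ are the strings $set$ with $P(s)=w$ and $t\in(E\setminus\theta(we))^*$.
So $\phi(\pi(J_{we}),\theta(we))=\hat X(we)$.
If this set is not contained in $X_S$, then $d(set)=\infty$, as in \eqref{G1}.
If it is, then $r(set)=r(s)+1+|t|$, and
\[
d(set)=(K-r(s)-|t|)^+=(\min\{K,d(s)-1\}-|t|)^+,
\]
as in \eqref{G2}.
Here we used that $\min\{K,d(s)-1\}$ and $K-r(s)$ are equal or both negative.
This proves \eqref{id} for $we$.
The base case $w=\epsilon$ is the same computation with $t$, $0$, $\infty$ in place of $set$, $r(s)$, $d(s)$.
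\end{IEEEproof}

\begin{example}
In Example~\ref{E1}, $r(a)=1$, $r(ab)=2$ and $r(aba)=0$.
Accordingly, $I_{a^n}$ is $\{0,3\}\times\{\infty\}$ for even $n$ and $\{(1,K),(2,(K-1)^+)\}$ for odd $n$.
The policy is enforcing exactly when $K\ge2$. \hfill$\Box$
\end{example}

\section{Synthesis of a Maximal Sensor Activation Policy}

Write $\Omega_1\subset\Omega_2$ if $\theta_{\Omega_1}(s)\subseteq\theta_{\Omega_2}(s)$ for all $s\in E^*$, with strict inclusion for some $s$.
Policies that always make the same decisions are regarded as equal.

\begin{problem}[\cite{wang}]\label{P}
Find a policy $\bar\Omega$ such that i)~$\bar\Omega$ is enforcing, and ii)~no enforcing policy $\Omega$ satisfies $\bar\Omega\subset\Omega$.
\end{problem}

For a set $J$ of pairs, call $(\Gamma(J,\theta),\theta)$, with $\theta\subseteq E_o$, an \emph{option at $J$}.
The two synthesis algorithms of \cite{wang} read as follows.

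\smallskip\noindent\textbf{Algorithm 2} (container).
The initial states are the safe options at $J_\epsilon$.
For $e\in\theta$, the $e$-successors of $(I,\theta)$ are the safe options at $I\cdot e$.
Generate all accessible states.
Then apply the following \emph{deletion rule} as long as possible: if a state $(I,\theta)$ has an event $e\in\theta$ with $I\cdot e\ne\emptyset$ and no $e$-successor left, delete that state and take the accessible part.
The result is the container $\mathcal O^K_\psi(G)$.

\smallskip\noindent\textbf{Algorithm 3} (greedy policy).
Among the initial states of the container, select one whose decision is maximal under inclusion.
For each selected state $(I,\theta)$ and each $e\in\theta$, select in the same way one of its $e$-successors in the container.
The selected states and transitions form the policy, with $\Theta(I,\theta)=\theta$ and self-loops on unmonitored events.

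\smallskip
The required successor always exists.
For $I\cdot e\ne\emptyset$, this is the stopping condition of Algorithm~2.
For $I\cdot e=\emptyset$, the deletion rule never applies to the successor $(\emptyset,\emptyset)$.

\begin{remark}[Second misprint]\label{R2}
Line~1 of \cite[Alg.~3]{wang} selects a minimal initial decision, whereas line~10 and the proof in \cite{wang} use maximal ones.
We use a maximal one.
With $X_S=\emptyset$ and $E_o\neq\emptyset$, the printed version monitors nothing, although monitoring all of $E_o$ is enforcing.
\end{remark}

The proof rests on the following local test.

\begin{definition}
A set $J$ of pairs is \emph{recoverable} if it is empty or some non-secret state of $G$ is reachable from $\pi(J)$ in zero or more steps.
An option $(I,\theta)$ is \emph{admissible} if $I$ is safe and $I\cdot e$ is recoverable for every $e\in\theta$.
\end{definition}

\begin{lemma}[Switching off]\label{L}
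\emph{(a)} If $\Omega$ is enforcing, then $(I_w,\theta(w))$ is admissible for every observation $w$.

\emph{(b)} The container retains every admissible option at $J_\epsilon$.
If it retains $(I,\theta)$ and $e\in\theta$, it also retains every admissible option at $I\cdot e$.
\end{lemma}

\begin{IEEEproof}
(a) The set $I_w$ is safe by Theorem~\ref{T1}.
Let $e\in\theta(w)$ and $J_{we}\ne\emptyset$.
By \eqref{idJ} and liveness, there is $set\in\matL(G)$ with $P(s)=w$ and $|t|=K$.
By \eqref{reform}, one of the $K+1$ prefixes from $se$ to $set$ is not exposed.
So some run of $G$ whose observation begins with $we$ ends in a non-secret state.
That run passes through $\pi(J_{we})$ by \eqref{idJ}, so $J_{we}$ is recoverable.

(b) The options in question are safe, so they are generated, and they stay accessible unless the deletion rule applies to them.
Let $(I',\theta')$ be one of them and let $e'\in\theta'$.
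Since $I'\cdot e'$ is recoverable, $\Gamma(I'\cdot e',\emptyset)$ is empty or given by \eqref{G1}, hence safe.
Thus $(\Gamma(I'\cdot e',\emptyset),\emptyset)$ is an $e'$-successor of $(I',\theta')$.
It monitors no event, so the rule never applies to it.
Therefore the rule never applies to $(I',\theta')$ either.
\end{IEEEproof}

\begin{theorem}\label{T2}
Let $\matL(G)$ be live.
The container of Algorithm~2 is nonempty if and only if an enforcing policy exists.
In that case, every output of Algorithm~3, corrected as in Remark~\ref{R2}, solves Problem~\ref{P}.
\end{theorem}

\begin{IEEEproof}
If an enforcing policy exists, the container retains its option at $J_\epsilon$, by Lemma~\ref{L}.
Conversely, let the container be nonempty and let $\bar\Omega$ be an output of Algorithm~3.

\underline{Condition i)}:
The selected states follow the recursion \eqref{rec}, so the state of $\bar\Omega$ after $w$ is $(I_w,\theta_{\bar\Omega}(w))$.
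All container states are safe, so $\bar\Omega$ is enforcing by Theorem~\ref{T1}.

\underline{Condition ii)}:
Suppose that $\bar\Omega\subset\Omega$ with $\Omega$ enforcing, and let $w$ be a shortest string after which their decisions differ.
They project $w$ to the same string and also differ there, so $w$ is an observation of both.
They share $J_w$, which depends only on decisions at proper prefixes of $w$.
The option of $\Omega$ at $J_w$ is admissible by Lemma~\ref{L}(a), so it was available to Algorithm~3 by Lemma~\ref{L}(b).
Its decision strictly contains the selected one, a contradiction.
\end{IEEEproof}

This completes the proofs of the two theorems of \cite{wang}.
The local test also describes the container exactly.

\begin{corollary}\label{C}
Let $\matL(G)$ be live.
Problem~\ref{P} is solvable if and only if $G$ has an accessible non-secret state.
In that case, Algorithms~2 and~3 amount to the following rule: at each $J_w$, take an admissible option with an inclusion-maximal decision, breaking ties by a fixed order.
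\end{corollary}

\begin{IEEEproof}
If a non-secret state is accessible, then $(\Gamma(J_\epsilon,\emptyset),\emptyset)$ is admissible, and Lemma~\ref{L}(b) and Theorem~\ref{T2} give a solution.
If none is, every string is exposed under every policy, and any $s\in\matL(G)$ of length $K$ violates \eqref{reform}.

By Lemma~\ref{L}(b), it remains to show that every container state $y$ is admissible.
Take a shortest path to $y$ in the container, and extend it to a choice of one successor for each state and monitored event.
The resulting policy visits $y$ and has only safe states.
It is enforcing by Theorem~\ref{T1}, so Lemma~\ref{L}(a) applies.
\end{IEEEproof}

\begin{example}
Take the system of Example~\ref{E1} with $K=1$.
State $3$ cannot reach the non-secret state, so $c$ may not be monitored while it can occur.
Corollary~\ref{C} gives
\[
\begin{array}{c|c|c|c}
w&J_w&\theta(w)&I_w\\\hline
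\epsilon&\{(0,\infty)\}&\{a,b\}&\{0,3\}\times\{\infty\}\\
a&\{(1,\infty)\}&E&\{(1,1)\}\\
ab&\{(2,1)\}&\{b\}&X\times\{\infty\}\\
abb&\{(2,\infty)\}&E&\{(2,1)\}
\end{array}
\]
After $ab$, monitoring $a$ would produce the unsafe pair $(2,0)$.
After $abba$, the policy is back in its initial state.
Observations that $G$ cannot generate have $J_w=\emptyset$ and receive the decision $E$. \hfill$\Box$
\end{example}

\section{Conclusion}

We have reproved the verification and synthesis theorems for $K$-delayed opacity of live finite systems, with two misprints corrected.
The delay observer counts consecutive exposed prefixes, and the option of switching off all sensors makes the pruning of the container a local test.
The second argument needs the empty decision to be available.
It would be interesting to know when a similar test exists if some sensors must stay on.

\end{document}
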